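\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Her}{\mathcal{H}}
\newcommand{\Ent}{\mathsf{H}}

\begin{document}

\title[]{Lattices and the Global Minimum of Steinerberger's Energy Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lattice rule, energy functional, Fibonacci lattice, measure rigidity.}
\subjclass[2020]{11K38, 11A55, 37A17, 65D32.}

\begin{abstract}
Let $X=\{x_1,\dots,x_N\}\subset\T^d$, $d\ge2$, and consider Steinerberger's energy
$$E(X)=\sum_{m\ne n}\prod_{j=1}^d\left(1-\log|2\sin\pi(x_{m,j}-x_{n,j})|\right).$$
Lattice rules are known to be local minima. We compare them with all other configurations. The global minimum is $N^2-N(\log N)^d/d!+O(N(\log N)^{d-1})$, and almost every lattice rule attains both main terms. In the plane we compute the energy of every lattice rule: Fibonacci lattices are the best ones up to $O(N)$ and, for large $N$, lie within $(N\log N)/40$ of the global minimum. However, in every dimension, only $x^{o(1)}$ of the integers $N\le x$ admit a lattice rule that is an exact global minimizer.
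\end{abstract}

\maketitle

\section{Introduction}
\subsection{Introduction.} A point set can be made more regular by letting its points repel each other. Steinerberger \cite{St} proposed a repulsion adapted to axis-parallel boxes. With
$$\ell(x)=-\log|2\sin\pi x|,\qquad g=1+\ell\ge1-\log2,\qquad K(x)=\prod_{j=1}^dg(x_j),$$
his energy of $N$ points on $\T^d$ is $E(X)=\sum_{m\ne n}K(x_m-x_n)$. By a \emph{lattice rule} we mean a set
$$\{(na_1/N,\dots,na_d/N):0\le n<N\}\subset\T^d$$
with all $a_j$ coprime to $N$. In the plane we may take $(a_1,a_2)=(1,a)$. The main theorem of \cite{St} says that planar lattice rules are critical points of $E$ and that, if $a^2\equiv1\pmod N$, a small displacement of any one point strictly increases the energy.

\subsection{The problem.} Local minimality says little about the size of the energy. The diagonal lattice $a=1$ is covered by that theorem, yet its energy is asymptotic to $N^2\int g^2$ with $\int g^2>1$, whereas random points have expected energy $N^2-N$. Let $E_N$ be the minimum of $E$ over all sets of $N$ points.
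\begin{quote}
\textbf{Problem.} How large is $E_N$? How close to it do lattice rules come, which ones come closest, and how often do they attain it?
\end{quote}

\subsection{Related results.} The closest work is that of Bilyk, Nagel \& Ruohoniemi \cite{BNR}. For decreasing, logarithmically convex potentials, they show that a lattice minimizes the product energy among all sets of the same permutation type and is therefore a local minimum \cite[Theorem 4.2, Corollary 4.4]{BNR}. Since $g$ is logarithmically convex, their method removes the condition $a^2\equiv1$. They also prove global minimality of special lattices with $N\le2d+1$ points and ask when product energies are minimized by lattices. For related kernels, small Fibonacci lattices are global minimizers \cite{HO,Na}, and all of them are conjectured to be. Haase \& Nagel \cite{HN} find the asymptotic energy of Fibonacci lattices for kernels with Fourier coefficients $|k|^{-\sigma}$, $\sigma>1$; here $\sigma=1$. We know of no earlier result on the second term of $E_N$, or on the global minimality of lattices for $E$, when $d\ge2$ is fixed and $N$ is large.

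Our planar formula follows the method of Zagier's Kronecker limit formula \cite{Za}. An extremal property of the golden ratio similar to ours was proved for cycle integrals of modular functions in \cite{BHI}. The planar lower bound uses Onsager's smearing of charges, as applied to jellium by Lieb \& Narnhofer \cite{LN}. Averaging over lattice rules goes back to Korobov and Hlawka, and the factor $\log\log N$ in Theorem 2 parallels Bykovskii's discrepancy bound \cite{By}. For $d\ge3$ we rely on the theorem of Einsiedler, Katok \& Lindenstrauss \cite{EKL} and on their strategy of turning many exceptional lattices into entropy.

\subsection{Outline of the paper.} The results are stated in \S2. Two exact formulas for the energy are derived in \S3, and \S4 contains the proofs. Throughout, $d\ge2$, $N\ge3$ and $L=\log N$. Positive constants $c,C$ and implicit constants may depend on $d$.

\section{The energy of lattices}
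\subsection{Local minima.} We first record the local statement in every dimension, with all points allowed to move. It is a quantitative form of the convexity result of \cite{BNR}; the new results are Theorems 2--4.

\begin{thm} Let $\{x_n\}$ be a lattice rule and let $u_n\in\R^d$. Suppose that for $0\le t\le1$ no two of the points $x_n+tu_n$ agree in any coordinate, as is the case if all $\|u_n\|_\infty<1/(2N)$. Then
$$E(\{x_n+u_n\})\ge E(\{x_n\})+2(1-\log2)^{d-1}\sum_{m\ne n}|u_m-u_n|^2.$$
\end{thm}

\subsection{The global minimum.} Let $\varphi$ be Euler's function.

\begin{thm} We have
$$E_N=N^2-\frac{NL^d}{d!}+O(NL^{d-1}).$$
For every $\tau\ge1$, all but a proportion $O(1/\tau+1/L)$ of the lattice rules $X$ with $N$ points satisfy
$$E(X)\le E_N+\tau\left(N/\varphi(N)\right)^{d+1}NL^{d-1}\log L.$$
\end{thm}
Since $N/\varphi(N)\lesssim\log L$, almost every lattice rule is a global minimizer to second order: $(N^2-E(X))/(N^2-E_N)\to1$.

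\subsection{The plane.} For $d=2$, write $a/N=[0;a_1,\dots,a_n]$ as a continued fraction (either expansion will do) and put
$$\Sigma=\sum_{i=1}^n(a_i-1),\qquad M(N)=N^2-\tfrac12NL^2-\kappa NL,$$
where $\kappa=0.9448\ldots$ is defined in \eqref{kappa}. Fibonacci lattices correspond to $\Sigma=0$.

\begin{thm} Let $d=2$. Every lattice rule satisfies
\begin{equation}\label{planar1}
c\,\Sigma-C\le\frac{E(X)-M(N)}{N}\le C\,\Sigma+C.
\end{equation}
Moreover, for every $N$,
\begin{equation}\label{planar2}
N^2-\tfrac12NL^2-\left(\tfrac72-\log4\pi\right)NL-CN\le E_N\le M(N)+CN.
\end{equation}
\end{thm}
Thus Fibonacci lattices are optimal among lattice rules up to $O(N)$. Since $7/2-\log4\pi=0.9689\ldots$, no configuration at all beats a large Fibonacci lattice by more than $NL/40$.

\subsection{Exact minimizers.} The results above cannot be strengthened to exact global minimality, except for very few $N$.

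\begin{thm} Fix $C_0\ge0$ and let $x\to\infty$. If $d=2$, at most $(\log x)^{O(1)}$ lattice rules with $N\le x$ points satisfy $E(X)\le E_N+C_0N$. If $d\ge3$, at most $x^{o(1)}$ lattice rules with $N\le x$ points satisfy
$$E(X)\le E_N+C_0NL^{d-1}.$$
In particular, for all but $x^{o(1)}$ integers $N\le x$, no lattice rule is a global minimizer.
\end{thm}
For $d\ge3$, the factor $\log L$ in Theorem 2 therefore cannot be replaced by a constant, even for prime $N$ and the best lattice rule.

\section{Derivation of Two Formulas for the Energy}
\subsection{Two dimensions.} Let $\psi$ be the digamma function and define
$$\rho(z)=\psi(z)+\frac1{2z}-\log z,\qquad\Her(z)=\sum_{q\ge1}\frac{\rho(qz)}q,\qquad G(\xi)=\Her(e^\xi)-\Her(e^{-\xi}).$$
Up to an elementary term, $\Her$ is the Herglotz function of \cite{Za}. We also need
$$R(\sigma)=2\int_0^\sigma\log\left(2\cosh\frac t2\right)dt-\sigma\log\left(2\cosh\frac\sigma2\right),\qquad\Psi(\xi)=G(\xi)+\frac{R(2\xi)}2.$$
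The constant in Theorem 3 is
\begin{equation}\label{kappa}
\kappa=2-\frac{\Psi(h)}h,\qquad h=\log\frac{1+\sqrt5}2.
\end{equation}
Numerically, $\Her(e^h)\approx-0.037168$, $\Her(e^{-h})\approx-0.228754$ and $R(2h)\approx0.632361$.

Given $a/N=[0;a_1,\dots,a_n]$, put $r_{-1}=N$, $r_0=a$, $q_{-1}=0$, $q_0=1$ and
$$r_{i+1}=r_{i-1}-a_{i+1}r_i,\qquad q_{i+1}=q_{i-1}+a_{i+1}q_i.$$
Then $r_{n-1}=1$, $r_n=0$, $q_n=N$ and $q_ir_{i-1}+q_{i-1}r_i=N$. Let
$$\xi_i=\log\frac{r_{i-1}}{r_i}\quad(0\le i<n),\qquad\eta_i=\log\frac{q_i}{q_{i-1}}\quad(0<i\le n).$$
These numbers are nonnegative and $\sum\xi_i=\sum\eta_i=L$. We write $\sigma_i=\xi_i+\eta_i$ for $0<i<n$ and $\sigma_0=\sigma_n=\infty$.

\begin{proposition} The energy of a planar lattice rule is
$$E(X)=N^2-\frac{NL^2}2-2NL+\frac{NT}2-N+\frac{\pi^2}{24}(2N-a-q_{n-1}),$$
where $T=\sum_{i=0}^{n-1}G(\xi_i)+\sum_{i=1}^nG(\eta_i)+\sum_{i=1}^{n-1}R(\sigma_i)$.
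\end{proposition}

\begin{proof} Since $\sum_{j=1}^{N-1}\ell(j/N)=-L$, we have $E(X)=N(N-1-2L+S)$ with $S=\sum_{j=1}^{N-1}\ell(j/N)\ell(aj/N)$. We keep $N$ fixed, replace $\ell(x)$ by $\sum_{k\ge1}k^{-1-\eps}\cos2\pi kx$ and let $\eps\downarrow0$. Orthogonality of characters gives
\begin{equation}\label{limit}
S=\lim_{\eps\downarrow0}\left(\frac{N^{-\eps}Z}2-\zeta(1+\eps)^2\right),\qquad Z=\sum_{\substack{k_1>0,\ k_2\ne0\\k_2\equiv ak_1\ (N)}}\left(\frac{|k_1k_2|}N\right)^{-1-\eps}.
\end{equation}

Any two consecutive vectors $v_i=(q_i,(-1)^ir_i)$ form a basis of the lattice $k_2\equiv ak_1$. The half-plane $k_1>0$ splits into $n$ inner cones, whose lattice points are
$$qv_{i-1}+pv_i,\qquad q\ge1,\quad0\le p\le a_{i+1}q\qquad(0\le i<n),$$
and two outer cones, with lattice points $qv_0-pv_{-1}$ and $qv_{n-1}+pv_n$, where $q\ge1$, $p\ge0$. Points on a common boundary ray get weight $1/2$ in each cone, and points on the axes are omitted. Put $c_i=q_ir_i/N$. In each cone $|k_1k_2|/N=q^2Q(p/q)$, where
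$$Q(t)=(q_{i-1}+tq_i)(r_{i-1}-tr_i)/N$$
in the inner cones, and $Q(t)=c_0+t$ or $c_{n-1}+t$ in the outer ones.

By the trapezoidal rule, the sum over $p$ equals $q^{-1-2\eps}\int Q^{-1-\eps}dt$ plus a remainder $O(q^{-2})$, uniformly for small $\eps$. One modification is needed at the two endpoints where $Q$ vanishes. There $Q=t(1-ct)$, with $t$ the distance to the endpoint and $c=c_0$ or $c_{n-1}$. Hence $Q^{-1-\eps}$ is $t^{-1-\eps}+(1+\eps)ct^{-\eps}$ plus a function of bounded variation. Euler--Maclaurin summation of the two powers gives the same statement, with the integral defined by analytic continuation and an additional term $\zeta(1+\eps)q^{-1-\eps}$. By dominated convergence,
\begin{equation}\label{Z}
Z=2\zeta(1+\eps)^2+\zeta(1+2\eps)I+\mathcal R+o(1),
\end{equation}
where $I$ is the sum of the integrals and $\mathcal R$ is the sum of all remainders at $\eps=0$.

We first compute $I$. The substitution $u=r_i(q_{i-1}+tq_i)/N$ has $u(1-u)=c_iQ$ and $du=c_i\,dt$. So the $i$-th inner cone contributes $c_i^\eps(J(\sigma_i)+J(\sigma_{i+1}))$, where
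$$J(\sigma)=\int_{1/(1+e^\sigma)}^{1/2}(u(1-u))^{-1-\eps}du=\int_0^\sigma\left(2\cosh\frac t2\right)^{2\eps}dt.$$
Euler's beta integral gives $J(\infty)=-1/\eps+\zeta(2)\eps+O(\eps^2)$. The outer cones contribute $(c_0^{-\eps}+c_{n-1}^{-\eps})/\eps$. Using $c_0=e^{-\xi_0}$, $c_{n-1}=e^{-\eta_n}$ and $c_{i-1}c_i=(2\cosh(\sigma_i/2))^{-2}$, we obtain
$$I=4L+2\eps\Big(\zeta(2)+\sum_{i=1}^{n-1}R(\sigma_i)\Big)+O(\eps^2).$$

To compute $\mathcal R$, note that in the inner cones
$$\frac1{q^2Q(p/q)}=\frac1q\left(\frac1{p+qq_{i-1}/q_i}+\frac1{qr_{i-1}/r_i-p}\right),$$
and that the trapezoidal sum of $1/(p+z)$ over $0\le p\le m$ exceeds the integral by $\rho(z+m)-\rho(z)$. The $i$-th inner cone thus contributes
$$\Her(q_{i+1}/q_i)-\Her(q_{i-1}/q_i)+\Her(r_{i-1}/r_i)-\Her(r_{i+1}/r_i).$$
At a zero of $Q$, the term $\Her(0)$ is to be read as $\zeta(2)c/2$. Indeed, $\sum_{p\le m}1/p-1/(2m)=\log m+\gamma+\rho(m)$, with $\gamma$ Euler's constant; the part $\log m+\gamma$ is the limit of the main terms, and the omitted endpoint term of the other fraction is $c/(2q^2)$. The outer cones contribute $-\Her(c_0)-\Her(c_{n-1})$. Altogether
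$$\mathcal R=\sum G(\xi_i)+\sum G(\eta_i)-\zeta(2)(c_0+c_{n-1})/2.$$
Inserting this into \eqref{Z} and \eqref{limit}, with $\zeta(1+\eps)=1/\eps+\gamma+O(\eps)$, gives
$$S=-\frac{L^2}2+\frac T2+\frac{\pi^2}{24}(2-c_0-c_{n-1}).$$
This is the claim.
\end{proof}

\subsection{Arbitrary dimension.} The second formula holds for every point set. For $s\in(0,1]^d$, let $A=Ns_1\cdots s_d$ and let $V_X(s)$ be the variance of the number of points of $X$ in a random translate of the box $I_s=\prod[0,s_j)$. The mean of this number is $A$. With $\Lambda_s(x)=|I_s\cap(I_s+x)|/|I_s|$, expanding the square gives
\begin{equation}\label{var}
\frac1N\sum_{m\ne n}\Lambda_s(x_m-x_n)=(A-1)_++w_X(s),\qquad w_X(s):=\frac{V_X(s)}A-(1-A)_+.
\end{equation}
Note that $w_X\ge0$: it equals the left-hand side if $A\le1$, and $V_X/A$ if $A\ge1$.

Let $\nu$ be the measure with density $sg''(s)=\pi^2s/\sin^2\pi s$ on $(0,1/2]$ and an atom of mass $1-\log2$ at $s=1$. Write $\nu^d$ for its $d$-fold product.

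\begin{proposition} Every set of $N$ points satisfies $E(X)=N^2-NB(N)+NW(X)$, where
$$B(N)=\int\min(1,A)\,d\nu^d,\qquad W(X)=\int w_X\,d\nu^d\ge0.$$
Moreover, for each fixed $\theta>0$,
\begin{equation}\label{shell}
B(N)=\frac{L^d}{d!}+O(L^{d-1}),\qquad\int\min(A,1/A)^\theta\,d\nu^d\lesssim L^{d-1}.
\end{equation}
\end{proposition}

\begin{proof} Taylor's formula for $g$ at $1/2$ shows that $K=\int\Lambda_s\,d\nu^d$. Since $\int K=1$, we get $\int A\,d\nu^d=N$, and the identity follows by integrating \eqref{var}. The measure $\nu$ differs from $ds/s$ on $(0,1]$ by a finite signed measure. Therefore
$$\nu^d\{s_1\cdots s_d\ge e^{-u}\}=u^d/d!+O((1+u)^{d-1}).$$
Summing over unit intervals in $u$ gives \eqref{shell}.
\end{proof}

For a lattice rule, let $\Gamma=\{k\in\Z^d:\sum k_ja_j\equiv0\pmod N\}$ be the dual lattice, and put $\bar k_j=\max(1,|k_j|)$ and $r(k)=\prod\bar k_j$. By Parseval's identity,
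\begin{equation}\label{parseval}
\frac{V_X(s)}A=A\sum_{0\ne k\in\Gamma}\prod_{j=1}^d\left(\frac{\sin\pi k_js_j}{\pi k_js_j}\right)^2.
\end{equation}

\section{Proof of the Theorems}
\subsection{An inequality.} The optimality of Fibonacci lattices rests on the convexity of $\Psi$, which comes down to $\pi>3$.

\begin{lem} On $[0,\infty)$, the function $R$ is bounded, Lipschitz and concave. Moreover, $0\le G(\xi)\lesssim e^\xi$ and
$$\Psi''(\xi)\ge\left(\frac\pi3-1\right)\cosh\xi\,\arctan(\sinh\xi).$$
\end{lem}

\begin{proof} The derivative $R'(\sigma)=\log(2\cosh\frac\sigma2)-\frac\sigma2\tanh\frac\sigma2$ decays exponentially, and $R''(\sigma)=-\sigma/(4\cosh^2\frac\sigma2)$. This proves the claims about $R$. Binet's formula
$$\rho(z)=-\int_0^\infty\frac{2t\,dt}{(t^2+z^2)(e^{2\pi t}-1)}\qquad\text{gives}\qquad\Her(z)=-\int_0^\infty\frac{2tP(t)}{t^2+z^2}\,dt,$$
where $P(t)=\sum_{q,m\ge1}e^{-2\pi qmt}/q$. With $\Omega(u)=P(e^u)+P(e^{-u})$, it follows that
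$$G(\xi)=\int_0^\infty\Omega(u)k(u,\xi)\,du,$$
where
$$k(u,\xi)=\tanh(u+\xi)-\tanh(u-\xi)=\frac{\sinh2\xi}{\cosh^2u+\sinh^2\xi}.$$
Dedekind's eta function satisfies $\log\eta(it)=-\pi t/12-P(t)$ and $\eta(i/t)=\sqrt t\,\eta(it)$. Hence
$$\Omega(u)=2P(e^u)+\frac\pi6\sinh u-\frac u2.$$
In particular $0\le\Omega(u)\lesssim e^u$ for $u\ge0$, and so $0\le G(\xi)\lesssim e^\xi$. Each term of $P(e^u)$ is convex for $u\ge0$, so $\Omega''(u)\ge\frac\pi6\sinh u$ there. We have $\partial_\xi^2k=\partial_u^2k$, and both $\Omega$ and $k$ are even in $u$. Two integrations by parts therefore give
$$G''(\xi)=\int_0^\infty\Omega''k\,du\ge\frac\pi6\int_0^\infty\frac{\sinh u\,\sinh2\xi}{\cosh^2u+\sinh^2\xi}\,du=\frac\pi3\cosh\xi\,\arctan(\sinh\xi).$$
Finally, $\Psi''=G''-\xi/\cosh^2\xi$ and $\cosh\xi\,\arctan(\sinh\xi)=\int_0^\xi\frac{\cosh\xi}{\cosh t}\,dt\ge\xi$.
\end{proof}

\subsection{Proof of Theorem 1.} A lattice rule is a group and $\nabla K$ is odd, so the gradient of $E$ vanishes. For $0<x<1$ and $y=\sin\pi x$,
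$$g(x)(\log g)''(x)=\pi^2\frac{y^2-\log2y}{y^2(1-\log2y)}\ge\pi^2\frac{(1-\log2)/2}{e/8}>4.$$
The second derivative of $K$ in a direction $v$ is therefore
$$K\Big(\sum_jv_j(\log g)'(x_j)\Big)^2+K\sum_jv_j^2(\log g)''(x_j)\ge4(1-\log2)^{d-1}|v|^2.$$
Taylor's formula for $t\mapsto E(\{x_n+tu_n\})$ completes the proof. \qed

\subsection{Proof of Theorem 2.} By Proposition 2, the formula for $E_N$ follows once we find a set with $W(X)\lesssim L^{d-1}$.

\emph{A Halton set.} We use the Halton sequence with a random start \cite{WH}. Let $p_1,\dots,p_d$ be the first $d$ primes and let $z_j$ be independent Haar-random $p_j$-adic integers. For $0\le n<N$, write $n+z_j=\sum_ib_ip_j^i$ and set $x_{n,j}=\sum_ib_ip_j^{-i-1}$. Each $x_n$ is uniformly distributed. Call a box \emph{elementary} if its $j$-th side has the form $[b,b+1)p_j^{-m_j}$ for every $j$. Almost surely, the indices of the points in an elementary box of volume $1/Q$ form one residue class modulo $Q$. Such a box thus holds $N/Q+O(1)$ points, and at most one if $Q\ge N$.

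Let $A\ge1$. Approximate the sides of a translate of $I_s$ from inside and outside on $p_j$-adic grids of mesh $\asymp s_j/A$. This changes the volume by $O(1/N)$, and both approximating boxes are disjoint unions of $O(\log^d2A)$ elementary boxes. So each translate holds $A+O(\log^d2A)$ points, and $w_X(s)\lesssim A^{-1/2}$.

Let $A\le1$. By the bound just proved, each $x_n$ has $O(1)$ neighbors $x_m$ with $\Lambda_s(x_m-x_n)\ne0$. Partition $\T^d$ into elementary boxes whose $j$-th side is the largest power of $p_j$ not exceeding $\min(1,s_jA^{-1/d})$. They have volume at most $1/N$, so they separate the points. If $x_n$ has a neighbor, then for some $j$ it lies within $s_j$ of a dividing hyperplane in direction $j$. This has probability $O(A^{1/d})$. Thus $\EE w_X(s)\lesssim A^{1/d}$, and \eqref{shell} gives $\EE W(X)\lesssim L^{d-1}$. We record the consequence
\begin{equation}\label{EN}
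0\le E_N-N^2+NB(N)\lesssim NL^{d-1}.
\end{equation}

\emph{Random lattice rules.} Choose $a_1,\dots,a_d$ independently and uniformly among the units modulo $N$, and put $\omega=N/\varphi(N)$. For $0<n<N$, the number $na_j/N$ is uniformly distributed over the reduced fractions with some denominator $q>1$ dividing $N$. The $j$-th factor of $\Lambda_s$ therefore has mean at most $qs_j/\varphi(q)\le\omega s_j$. Hence $\EE w_X(s)\le\omega^dA$ for $A\le1$, and this range contributes $O(\omega^dL^{d-1})$ to $\EE W(X)$.

For $A\ge1$ and $\theta\in\{1,3/2\}$ we use $A\le A^\theta$ in \eqref{parseval}. The contribution of $k\in\Gamma$ to the integral over this range is at most
$$N^\theta\prod_j\int s^\theta\min(1,(\bar k_js)^{-2})\,d\nu(s)\lesssim(N/r(k))^\theta.$$
Vectors of $\Gamma$ with one nonzero entry are divisible by $N$ and contribute $O(1)$ in total. Any $k\in\Z^d$ lies in $\Gamma$ with probability at most $\omega^d\gcd(k_1,\dots,k_d,N)/N$. If $k=mk'$ has at least two nonzero entries, then $r(k)\ge m^2r(k')$. The expected number of such $k\in\Gamma$ with $r(k)\le y$, where $y\ge1$, is thus at most
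$$\frac{\omega^d}N\sum_{m\mid N}m\,\#\{k':r(k')\le y/m^2\}\lesssim\omega^{d+1}\frac yN\log^{d-1}2y,$$
because $\sum_{m\mid N}1/m\le\omega$. With probability $1-O(1/L)$ there is none with $r(k)\le N/L^{d+1}$. Summing over dyadic $y$, the others have expected contribution $O(\omega^{d+1}L^{d-1}\log L)$. Since $E(X)-E_N\le NW(X)$, Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem 3.} \emph{Lattice rules.} By Proposition 1, we have
$$\frac{E(X)-M(N)}N=\frac T2-\frac{\Psi(h)}hL+O(1).$$
Concavity gives $2R(\sigma_i)\ge R(2\xi_i)+R(2\eta_i)$, and so $T\ge\sum\Psi(\xi_i)+\sum\Psi(\eta_i)-O(1)$. Let $\Psi_0$ be $\Psi$ minus its tangent line at $h$. By Lemma 1, $\Psi_0\ge0$ everywhere and $\Psi_0(\xi)\gtrsim e^\xi$ for $\xi\ge\log2$. Now
$$\sum\Psi(\xi_i)=\frac{\Psi(h)}hL+\left(\Psi'(h)-\frac{\Psi(h)}h\right)(L-nh)+\sum\Psi_0(\xi_i).$$
The bracket is positive because $\Psi$ is strictly convex and $\Psi(0)=0$. Also $L-nh\ge-h$, because $q_n\ge e^{(n-1)h}$. Since $e^{\xi_i}\ge a_{i+1}$, the last sum is $\gtrsim\Sigma$. The same holds for the $\eta_i$, which proves the lower bound in \eqref{planar1}.

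If $a_{i+1}=\dots=a_{i+m}=1$ with $m\ge1$, then $0\le\xi_i\le\log2$ and $|\xi_i-h|\lesssim2^{-m}$. There are at most $\Sigma+1$ maximal runs of ones. If $a_{i+1}\ge2$, then $\xi_i+G(\xi_i)\lesssim a_{i+1}-1$. Hence
$$\sum\big(|\xi_i-h|+|G(\xi_i)-G(h)|\big)\lesssim\Sigma+1,$$
and likewise for the $\eta_i$. As $R$ is Lipschitz, $T=2n\Psi(h)+O(\Sigma+1)$ and $L=nh+O(\Sigma+1)$. This proves \eqref{planar1}.

\emph{The upper bound for every $N$.} Let $F\in[N,2N)$ be a Fibonacci number and let $\Phi=\{(j/F,j\alpha):0\le j<F\}$ be the Fibonacci lattice. We stretch its first $N$ points to the set $Y=\{(j/N,j\alpha):0\le j<N\}$ and claim that
\begin{equation}\label{stretch}
W(Y)\le W(\Phi)+O(1).
\end{equation}

If $F'\le F$ is a Fibonacci number, then $\alpha$ is within $F'^{-2}$ of a reduced fraction with denominator $F'$. So $F'$ consecutive multiples of $\alpha$ put $F's_2+O(1)$ points into any arc of length $s_2$. Split a run of $m\le F$ consecutive multiples greedily into such blocks until at most $1/s_2$ terms remain. The rest fits into a block of length at most $2/s_2$, and so the run puts $ms_2+O(\log(2+ms_2))$ points into the arc. The variance of this count over all positions of the arc is $O(\sqrt{ms_2})$; for $ms_2\le1$ this holds because the count is bounded and has mean $ms_2$. Also, since $\alpha$ has bounded partial quotients, $\|j/F\|\,\|j\alpha\|\gtrsim1/F$ for $0<j<F$, where $\|\cdot\|$ is the distance to $\Z$. With $A=Fs_1s_2$, these facts give
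\begin{equation}\label{fib}
w_\Phi(s)\lesssim A^{-1/2}\,\mathbf 1_{A\ge c}.
\end{equation}

Now compare boxes of size $s$ for $Y$ with boxes of size $s'=(s_1N/F,s_2)$ for $\Phi$. Both have $A=Ns_1s_2$. If $s_1\le1/N$ or $s_2\le1/F$, then $w_Y(s)=0$. Otherwise, fix the horizontal position $y$ of the box and average the squared deviation of the count from $A$ over the vertical position. For $0\le y\le1-s_1$, this average depends only on the number of integers in $[Ny,Ny+Ns_1)$. It agrees there with a nonnegative $1/N$-periodic function of mean $V_\Phi(s')$. For the remaining $y$, the indices form two runs of length at most $2Ns_1$, and the average is $O(\sqrt A)$. In all cases,
$$w_Y(s)\le w_\Phi(s')+Cs_1^{1/2}(Ns_2)^{-1/2}\,\mathbf 1_{s_2>1/F}.$$
The last term has integral $O(1)$. Dilation by $N/F$ changes $\nu$ by a signed measure of bounded total variation, and \eqref{fib} shows that $\int w_\Phi(s_1,s_2)\,d\nu(s_2)\lesssim1$ for every $s_1$. This proves \eqref{stretch}.

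Regarding $N$ as a real variable, we have $NB'(N)=\int_{A<1}A\,d\nu^2=L+O(1)$, since $ds_1ds_2/(s_1s_2)$ contributes $L+1$ and the other parts of $\nu^2$ contribute $O(1)$. So $B(F)-B(N)=(\log^2F-L^2)/2+O(1)$. Proposition 2, \eqref{stretch} and $E(\Phi)=M(F)+O(F)$ now give $E(Y)\le M(N)+O(N)$.

\emph{The lower bound.} We may assume that $N$ is large. Let $\chi$ be the indicator function of the centered disc of area one in $\R^2$, and put
$$u_0=\log|\cdot|*\chi*\chi-\log|\cdot|.$$
By the mean value property, $u_0$ is nonnegative and compactly supported, and
$$\widehat u_0(k)=\frac{1-\widehat\chi(k)^2}{2\pi|k|^2}\le\widehat u_0(0)=\frac12,\qquad\text{hence}\qquad\widehat u_0(k)\le\frac1{2\sqrt\pi\,|k|}.$$
The function $\log|\cdot|*\chi*\chi$ is radial and subharmonic, so it is smallest at the origin. Its value there gives $u_0(z)\ge-\log|z|-\frac14-\frac12\log\pi$.

Let $t_0=L/2-1$ and let $u\ge0$ be the periodization of
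$$2\int_{-t_0}^{t_0}u_0\big(\sqrt Ne^{-t}x_1,\sqrt Ne^tx_2\big)\,dt.$$
Then $\widehat u(0)\le L/N$ and $\widehat u(k)\le\widehat K(k)$ for $k\ne0$. Indeed, for $k_1k_2\ne0$,
$$\widehat u(k)\le\int_\R\frac{dt}{\pi(e^{2t}k_1^2+e^{-2t}k_2^2)}=\frac1{4|k_1k_2|},$$
while on the axes $\widehat u(k)\le e^{t_0}/(\sqrt{\pi N}|k|)\le1/(2|k|)$.

Let $z_1,z_2$ be independent Cauchy variables of scale $1/(2\pi N)$ and write $\widetilde f(x)=\EE f(x+z)$. This multiplies Fourier coefficients by $e^{-(|k_1|+|k_2|)/N}$. We have
$$\EE g(x+z_1)=1-\log|1-e^{-1/N}e^{2\pi ix}|\le g(x)+\frac1{2N}\le\left(1+\frac2N\right)g(x),$$
and $\widetilde K(0)=L^2+2L+O(1)$. Since $\widetilde u\ge0$ and $\widetilde K-\widetilde u$ has nonnegative summable Fourier coefficients, every $X$ satisfies
\begin{equation}\label{onsager}
\left(1+\frac2N\right)^2E(X)\ge\sum_{m\ne n}(\widetilde K-\widetilde u)(x_m-x_n)\ge N^2-NL-N\widetilde K(0)+N\widetilde u(0).
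\end{equation}
From $\EE\log|z_j|=-\log2\pi N$ and $\EE|z_1/z_2|^{1/2}<\infty$ we get
$$\EE\log|(e^{-t}z_1,e^tz_2)|=|t|-\log2\pi N+O(e^{-|t|}).$$
Consequently
\begin{align*}
\widetilde u(0)&\ge2\int_{-t_0}^{t_0}\left(\frac L2-|t|+\log2\pi-\frac14-\frac{\log\pi}2\right)dt-O(1)\\
&=\frac{L^2}2+\left(\log4\pi-\frac12\right)L-O(1).
\end{align*}
Inserting this into \eqref{onsager} proves \eqref{planar2}. \qed

\subsection{Proof of Theorem 4.} Constants may now depend on $C_0$. If $d=2$, Theorem 3 shows that the lattice rules in question have $\Sigma=O(1)$. Their continued fractions have length $O(\log x)$, so there are at most $(\log x)^{O(1)}$ of them.

Let $d\ge3$. Write $\mathcal X$ for the space of unimodular lattices in $\R^d$ and $\mathcal D$ for the group of positive diagonal matrices of determinant one. We use the following result \cite[Theorem 1.3]{EKL}.
\begin{quote}
\emph{Let $\mu$ be a $\mathcal D$-invariant ergodic probability measure on $\mathcal X$, $d\ge3$, for which some one-parameter subgroup of $\mathcal D$ has positive entropy. Then $\mu$ is the invariant measure on a closed orbit of a closed connected subgroup of $\mathrm{SL}_d(\R)$ containing $\mathcal D$.}
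\end{quote}
Put $f_i(v)=1/v_i$ if $0<v_i<1/4$ and $1/8<v_l<1/4$ for all $l\ne i$, and $f_i(v)=0$ otherwise. For $y\in\mathcal X$, let $\lambda(y)\le1$ be the least maximum norm of a nonzero vector of $y$, and set
$$\Theta(y)=\lambda(y)^{-1/2}+\sum_{v\in y}\sum_{i=1}^df_i(v).$$
This function is lower semicontinuous and, by Mahler's criterion, has compact sublevel sets.

\begin{lem} If $\mu$ is a $\mathcal D$-invariant probability measure with $\int\Theta\,d\mu<\infty$, then every element of $\mathcal D$ has zero entropy with respect to $\mu$.
\end{lem}

\begin{proof} By ergodic decomposition we may assume that $\mu$ is ergodic. Suppose that the entropy is positive. The group in the quoted theorem is then larger than $\mathcal D$, since translations of a torus have zero entropy. Its Lie algebra is normalized by $\mathcal D$ and so contains a root space. Thus, for some $i\ne j$, $\mu$ is invariant under all shears $v_i\mapsto v_i+tv_j$. The measure $\int\sum_{v\in y}\delta_v\,d\mu(y)$ on $\R^d$ is invariant under these shears and under $\mathcal D$. It gives positive mass to the open positive orthant, hence also to the set $\{1/8<v_l<1/4\text{ for all }l\ne i\}$. Restrict it to this set and push it forward by $v\mapsto v_i/v_j$. The result is a nonzero translation invariant measure on $\R$, against which $1/t$ is not integrable on $(0,1]$. So $f_i$ has infinite integral, a contradiction.
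\end{proof}

Write $D(t)=\mathrm{diag}(e^{-t_1},\dots,e^{-t_d})$ and $\Delta(L)=\{t\in[0,\infty)^d:\sum t_j=L\}$. If $\Gamma$ is the dual of a lattice rule $X$ and $t\in\Delta(L)$, then $D(t)\Gamma\in\mathcal X$.

\begin{lem} We have $\int_{\Delta(L)}\Theta(D(t)\Gamma)\,dt\lesssim L^{d-1}+W(X)$.
\end{lem}

\begin{proof} Call a nonzero $k\in\Gamma$ \emph{short} if $r(k)\le4^{-d}N$. For such $k$, integrate its term in \eqref{parseval} over $1/4\le\bar k_js_j\le1/2$, where $A\ge1$. This gives
\begin{equation}\label{short}
\sum_{k\text{ short}}\frac N{r(k)}\lesssim W(X).
\end{equation}
If $f_i(D(t)k)\ne0$, then $k$ is short, $f_i(D(t)k)\le N/r(k)$, and $t$ is confined to a set of volume $O(1)$ depending on $k$. If $\lambda=\lambda(D(t)\Gamma)\le4^{-d}$ is attained at $D(t)k$, then $t_j\ge\log\bar k_j$ for all $j$ and $r(k)\le\lambda N$. So $k$ is short, $\lambda^{-1/2}\le(N/r(k))^{1/2}$, and $t$ is confined to a simplex of volume $O(\log^{d-1}(N/r(k)))$. Each short $k$ therefore contributes $O(N/r(k))$ to the integral, and what remains is $O(L^{d-1})$.
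\end{proof}

Let $\mathcal L_x$ be the set of duals of the lattice rules with $x/2<N\le x$ that satisfy the bound in the theorem. By \eqref{EN} they have $W(X)\lesssim L^{d-1}$. It suffices to rule out that $|\mathcal L_x|\ge x^\eps$ along a sequence $x\to\infty$, for a fixed $0<\eps<1$. Suppose that this happens, and let constants depend on $\eps$ as well.

\emph{A limit measure.} Put $\delta=\eps/(4d^2)$, $n=\lfloor(1-\delta)\log x\rfloor$ and $b=D(e_2-e_1)$. Choose $\Gamma\in\mathcal L_x$ uniformly, then $u\in\Delta(L-n)$ uniformly, and set $y=D(ne_1+u)\Gamma$. For $0\le m\le n$, the point $(n-m)e_1+me_2+u$ is uniformly distributed on a part of $\Delta(L)$ of relative volume $\gtrsim1$. Lemma 3 gives
\begin{equation}\label{moment}
\EE\,\Theta(b^my)\lesssim1\qquad(0\le m\le n).
\end{equation}
Let $\mu_x$ be the average of the laws of $b^my$ for $0\le m<n$. Along a subsequence, $\mu_x$ converges weakly to a probability measure $\mu$ with $\int\Theta\,d\mu<\infty$. It is $\mathcal D$-invariant, because translating $u$ by a fixed vector of sum zero changes its law by $o(1)$ in total variation. By Lemma 2, $b$ has zero entropy with respect to $\mu$.

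\emph{Changes of basis.} Choose for each $z\in\mathcal X$ a matrix $\beta(z)\in\mathrm{SL}_d(\R)$ with $z=\beta(z)\Z^d$ and $\|\beta(z)^{\pm1}\|\lesssim\lambda(z)^{-C}$, in such a way that $\beta$ is Borel and continuous $\mu$-almost everywhere. To do so, cover $\mathcal X$ by a sequence of small balls with $\mu$-null boundary, extend a Minkowski reduced basis continuously from the center of each ball, and use the first ball containing $z$. The matrices
$$\gamma_j(z)=\beta(b^jz)^{-1}b^j\beta(z)\in\mathrm{SL}_d(\Z)$$
are locally constant $\mu$-almost everywhere and satisfy $\gamma_{i+j}(z)=\gamma_j(b^iz)\gamma_i(z)$.

Write $\Ent$ for Shannon entropy and fix $j$. Since $\|\gamma_j\|\lesssim_j\lambda^{-C}$, the event $\|\gamma_j\|\asymp2^i$ has probability $O_j(2^{-ci})$ under any law for which $\Theta$ has mean $O(1)$. It comprises $2^{O(i)}$ values of $\gamma_j$. The series defining the entropy of $\gamma_j$ thus converges uniformly over such laws. In particular, it is bounded and $\Ent_{\mu_x}(\gamma_j)\to\Ent_\mu(\gamma_j)$. Moreover, $\gamma_j$ is determined by $\gamma_1,\gamma_1\circ b,\dots,\gamma_1\circ b^{j-1}$, so zero entropy gives $\Ent_\mu(\gamma_j)=o(j)$.

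As in Misiurewicz's proof of the variational principle, we factor $\gamma_n(y)$ into blocks of length $j$ and at most $2j$ single steps, and average over the $j$ possible offsets. By concavity of entropy,
$$\Ent(\gamma_n(y))\le\frac1j\sum_{m=0}^{n-1}\Ent(\gamma_j(b^my))+O(j)\le\frac nj\Ent_{\mu_x}(\gamma_j)+O(j).$$
Letting first $x$ and then $j$ tend to infinity, we obtain $\Ent(\gamma_n(y))=o(\log x)$.

\emph{Recovering the lattice.} The columns of each of the integer matrices
$$U=D(ne_1+u)^{-1}\beta(y),\qquad U'=D(ne_2+u)^{-1}\beta(b^ny)$$
form a basis of $\Gamma$, and $U=U'\gamma_n(y)$. Hence $\Gamma$ is determined by $\gamma_n(y)$, the first row of $U'$ and the other $d-1$ rows of $U$. The large factor $e^n$ occurs in none of these rows. Since $u_i\le\delta\log x+1$, \eqref{moment} shows that each of their $d^2$ entries $k$ satisfies $\EE\log(1+|k|)\le\delta\log x+O(1)$. Comparison with the distribution proportional to $(1+|k|)^{-2}$ gives $\Ent(k)\le2\delta\log x+O(1)$. Altogether,
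$$\eps\log x\le\log|\mathcal L_x|=\Ent(\Gamma)\le(2d^2\delta+o(1))\log x=(\eps/2+o(1))\log x,$$
a contradiction. \qed

\medskip
The energy entered this argument only through \eqref{short}. So it also shows that, for $d\ge3$, at most $x^{o(1)}$ lattice rules with $N\le x$ points satisfy $\sum_{0\ne k\in\Gamma}r(k)^{-2}\le C_0L^{d-1}/N^2$, that is, have periodic $L^2$-discrepancy of optimal order.

We do not know whether the exceptional set of $N$ in Theorem 4 is infinite. In particular, our results do not decide whether large Fibonacci lattices are exact global minimizers. A first step would be to close the gap in \eqref{planar2}: is $E_N=M(N)+O(N)$?

\end{document}
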